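\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}\def\Pb{\mathbb P}\def\R{\mathbb R}
\def\ES{{\rm ES}}\def\ESh{\widehat{\rm ES}}
\def\Sc{\mathcal S}\def\Xc{\mathcal X}\def\Ec{\mathcal E}
\def\Hc{\mathcal H}\def\Mc{\mathcal M}
\def\1{\mathbf 1}\def\tr{{\rm tr}}\def\eps{\varepsilon}

\title{The minimax error of Expected Shortfall with common random numbers,\\ up to logarithms of the tail size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Monte Carlo computation of the historical Expected Shortfall, the average of the $m$ largest of $n$ expectations, when scenarios can be priced on common paths. Fix arbitrary bounds on the standard deviations of the payoffs and of their pairwise differences. Let $\Sc_m$ be the largest $L^2$ norm of the Expected Shortfall of a non-negative random vector that obeys the same bounds in $L^2$. We assume a Bernstein condition and a budget of $K$ evaluations exceeding $n$ by logarithmic factors. We prove that the minimax error at confidence $1-\delta$ lies, up to universal constants, between $\Sc_m\sqrt{\log(1/\delta)/K}$ and $\log^2(2m)$ times this quantity. The algorithm needs no gap between the scenarios and no prior knowledge of the covariances. With only two launches of the pricer, the error grows by a factor of order at most $\sqrt{\log n}$. A single run with two launches is also minimax for all law-invariant coherent risk measures at once, up to a factor $\log^4(2n)$. Without law invariance, the corresponding formula can fail by a factor of order $\sqrt n$.
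\end{abstract}

\section{Introduction}

Under the Basel rules for market risk \cite{Basel}, capital is driven by an Expected Shortfall computed on a fixed list of scenarios. If $\mu=(\mu^1,\dots,\mu^n)$ are the losses of a book in these scenarios, the quantity of interest is
$$
\ES_m(\mu):=\max_{|I|=m}\frac1m\sum_{i\in I}\mu^i .
$$
One year of history gives $n=253$ and $m=6$. Longer histories and simulated scenario sets give much larger values of $m$. Each $\mu^i$ is the expectation of a payoff $P^i$ and has to be estimated by simulation.

Bouchard, Reghai and Virrion \cite{BRV} price the scenarios on common paths and discard the lowest ones in a few steps. Their non-asymptotic bounds involve the standard deviations $\sigma_{ik}$ of the differences $P^i-P^k$, which common paths can make very small. They stress two constraints: the pricer should be launched only a few times, and no reliable model of proximity between scenarios is available. They then optimize their bound within their own family of schemes. This leaves open the underlying question: given a budget and the numbers $\sigma_{ik}$, what accuracy can any algorithm guarantee?

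We answer it up to a power of $\log m$. Let $\Sc_m$ be the largest value of $\|\ES_m(|X|)\|_2$ over random vectors $X$ such that $\|X_i-X_k\|_2\le\sigma_{ik}$, where index $0$ stands for the zero payoff and $X_0=0$. Under a Bernstein condition, and for budgets $K$ exceeding $n$ by logarithmic factors, we show that
\begin{equation}\label{eq:intro}
c\,\Sc_m\sqrt{\frac{\log(1/\delta)}K}\;\le\;\mbox{minimax error at confidence }1-\delta\;\le\;C\log^2(2m)\,\Sc_m\sqrt{\frac{\log(1/\delta)}K}.
\end{equation}
The worst case is taken over all means and all pricers whose pairwise standard deviations are at most $\sigma_{ik}$. The plug-in estimator based on $K$ paths has $L^2$ error at most $\Sc_m/\sqrt K$, and it costs $nK$ evaluations. By \eqref{eq:intro}, almost the same guarantee is available at the cost of $K$ evaluations, and nothing better is. Both constraints of \cite{BRV} can be met: the $\sigma_{ik}$ are learned from a pilot run, and one further launch suffices if a factor $\sqrt{\log n}$ is accepted. Up to powers of $\log n$, the result extends to every law-invariant coherent risk measure.

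Three lines of work are close to this one. The first is nested simulation \cite{BDM,GJ}. Multilevel methods reach or approach the Monte Carlo rate there \cite{CFL,GHA}, and \cite{WBHJT} studies related functionals for infinitely many arms. These results do not use the dependence between scenarios. The second line does use relations between scenarios, through screening with common paths \cite{LNS}, metamodels \cite{LS,RL}, or known smoothness in a parameter \cite{Hei}. The third is best arm identification. Saad, Blanchard and Verzelen \cite{SBV} obtain gap-dependent bounds in terms of unknown $\sigma_{ik}$, and Di Castro, Gentile and Mannor \cite{DGM} observe differences along the edges of a graph. Both concern the case $m=1$.

Our main concern is the interaction between the tail size and the dependence. To our knowledge, the minimax error had not been characterized for general $m$ and general $(\sigma_{ik})$. Using only one of the two effects loses polynomial factors. Consider a book that is Lipschitz in $D\ge3$ risk factors, with scenarios on a regular grid. Locating and pricing the worst scenario to accuracy $\eps$ costs $n^{1-2/D}\eps^{-2}$, and without any bound on the differences the Expected Shortfall costs at least $(n/m)\eps^{-2}$. Its true cost is of order $(n/m)^{1-2/D}\eps^{-2}$ for small $\eps$, see Corollary \ref{cor:ex}.

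The algorithm does not try to detect the $m$ worst scenarios. It halves the list at random again and again, screens each sublist, and uses the shorter lists to correct the longer ones. This combines the multilevel idea \cite{GHA,Hei} with nested subsampling, as used for data streams in \cite{IW}. The difficulty is that thinning destroys the chains of close scenarios on which common paths rely. Proposition \ref{prop:thin}, our main tool, shows that the damage is always controlled by $\Sc_m$.

Section \ref{sec:main} states the results and proves the lower bound. Section \ref{sec:det} contains the multilevel algorithm and its analysis with two launches. Section \ref{sec:ad} removes the dependence on $n$ by adaptive screening. Section \ref{sec:ex} gives examples and shows the role of law invariance.

\section{Model and main results}\label{sec:main}

\subsection{The model}

Fix $n\ge2$ and set $\lambda:=\log(2n)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm.

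A \emph{pricer} is the law of a random vector $P=(P^1,\dots,P^n)$ with mean $\mu$. We set $P^0:=0$, $\mu^0:=0$ and
$$
Z[i,k]:=(P^i-\mu^i)-(P^k-\mu^k),\qquad \sigma_{ik}:=\|Z[i,k]\|_2,\qquad 0\le i,k\le n .
$$
The \emph{paths} are independent copies $P_1,P_2,\dots$ of $P$. An \emph{evaluation} reveals one entry $P^i_j$ and has unit cost, as in \cite{BRV}. Algorithms may be randomized, may choose each pair $(i,j)$ in view of all earlier results, and may return to old paths. A \emph{launch} is a set of evaluations chosen before any of them is seen.

\begin{assumption}\label{ass}
For a known $\kappa\ge1$ and all $0\le i<k\le n$, one has $\sigma_{ik}>0$ and
$$
\E|Z[i,k]|^p\le\frac{p!}2(\kappa\sigma_{ik})^{p-2}\sigma_{ik}^2\quad\mbox{for all integers }p\ge3 .
$$
\end{assumption}

This is a scale-free form of the Bernstein condition of \cite{BRV}. Non-degenerate Gaussian pricers satisfy it with $\kappa=1$.

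A \emph{coherent risk measure} \cite{ADEH} is a map $\rho(x)=\sup_{p\in\mathcal Q}\sum_{i=1}^np_ix_i$, where $\mathcal Q$ is a non-empty set of probability vectors. It is \emph{law-invariant} if $\mathcal Q$ can be taken stable under permutations of the scenarios. Given a symmetric array $d=(d_{ik})_{0\le i\ne k\le n}$ of positive numbers, let $\Xc(d)$ be the set of random vectors $(X_i)_{0\le i\le n}$ with $X_0=0$ and $\|X_i-X_k\|_2\le d_{ik}$. This set is stable under taking coordinatewise absolute values. We define
\begin{equation}\label{eq:S}
\Sc_\rho(d):=\sup_{X\in\Xc(d)}\|\rho(|X|)\|_2,\qquad \Sc_m(d):=\Sc_{\ES_m}(d).
\end{equation}
Thus $\Sc_1$ is the best constant in the maximal inequality under $L^2$ increment conditions, a quantity studied in \cite{Tal}. We write $\Sc_1(A,d)$ when $d$ is restricted to $A\cup\{0\}$, with $\Sc_1(\emptyset,d):=0$.

Let $\mathcal P(d)$ be the class of pricers satisfying Assumption \ref{ass} and $\sigma\le d$. The \emph{minimax error} $\eps^*_\rho(d,K,\delta)$ is the infimum of the $\eps$ for which some algorithm, using at most $K$ evaluations, returns $\hat\rho$ with $\Pb[|\hat\rho-\rho(\mu)|>\eps]\le\delta$ on all of $\mathcal P(d)$. Throughout, $0<\delta\le1/8$.

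\subsection{Main results}

\begin{theorem}\label{thm:low}
For every coherent risk measure $\rho$, every $d$ and every $K\ge1$,
$$
\eps^*_\rho(d,K,\delta)\ge\frac16\,\Sc_\rho(d)\sqrt{\frac{\log(1/\delta)}K}.
$$
\end{theorem}

The upper bounds require
\begin{equation}\label{eq:K}
K\ge C_0\,\kappa^2\,n\,\lambda^4\log(1/\delta),
\end{equation}
where $C_0$ is a large universal constant. A budget of order $n$ cannot be avoided, since the means are unrestricted.

\begin{theorem}\label{thm:up}
Let $1\le m\le n$ and let \eqref{eq:K} hold. There is an algorithm, depending only on $(n,m,K,\delta,\kappa)$ and using at most $K$ evaluations, such that under Assumption \ref{ass}, with probability at least $1-\delta$,
$$
|\ESh-\ES_m(\mu)|\le C\log^2(2m)\,\Sc_m(\sigma)\sqrt{\frac{\log(1/\delta)}K}.
$$
There is also such an algorithm with two launches, for which the bound is multiplied by $\sqrt\lambda$.
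\end{theorem}

Since $\Sc_m(\sigma)\le\Sc_m(d)$ on $\mathcal P(d)$, these two theorems give \eqref{eq:intro}, with one algorithm for all $d$. In the next result, the simulations do not even depend on the risk measure.

\begin{theorem}\label{thm:all}
Let \eqref{eq:K} hold. There is an algorithm with two launches and at most $K$ evaluations, depending only on $(n,K,\delta,\kappa)$, whose results provide an estimator $\hat\rho$ for each law-invariant coherent risk measure $\rho$. Under Assumption \ref{ass}, with probability at least $1-\delta$,
$$
|\hat\rho-\rho(\mu)|\le C\lambda^4\,\Sc_\rho(\sigma)\sqrt{\frac{\log(1/\delta)}K}\quad\mbox{for all such $\rho$ simultaneously.}
$$
\end{theorem}

We start with the lower bound. The idea is to use one vector $X\in\Xc(d)$ twice: it perturbs the means, and its second moments define the noise that hides the perturbation.

\begin{proof}[Proof of Theorem \ref{thm:low}]
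Take $X\in\Xc(d)$ with $X\ge0$ and $s:=\|\rho(X)\|_2>0$. Set $\Sigma:=\frac12\E[XX^\top]+\eta\,{\rm Id}$. For small $\eta>0$, all the laws $\mathcal N(\mu,\Sigma)$ belong to $\mathcal P(d)$. Let $\pi$ be the law of $f:=X/\rho(X)$ under the probability $s^{-2}\rho(X)^2\,d\Pb$. Then $\rho(f)=1$ $\pi$-a.s.\ and $\int ff^\top d\pi\preceq2\Sigma/s^2$.

Consider an algorithm with error $\eps$ at confidence $1-\delta$. Let $\Pb_0$ and $\Pb_f$ be the laws of its observations under the means $0$ and $3\eps f$. Given the past, a new evaluation is Gaussian with variance $w^\top\Sigma w$, and its means under the two laws differ by $3\eps\,w^\top f$. Here $w$ gives the residual of the regression of the new entry on the entries already seen on its path. It depends on the past but not on $f$. By the chain rule,
$$
\int{\rm KL}(\Pb_0,\Pb_f)\,d\pi=\E_0\sum_{\rm evaluations}\frac{9\eps^2\int(w^\top f)^2d\pi}{2\,w^\top\Sigma w}\le\frac{9K\eps^2}{s^2}.
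$$
The algorithm tests $\Pb_0$ against $\Pb_f$ with both errors at most $\delta$. The Bretagnolle--Huber inequality \cite[Theorem 2.2]{Tsy} gives ${\rm KL}(\Pb_0,\Pb_f)\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. It remains to let $s\to\Sc_\rho(d)$.
\end{proof}

\section{A multilevel algorithm with deterministic efforts}\label{sec:det}

Until Section \ref{sec:proofs}, Assumption \ref{ass} holds and we suppose that we know an array $d$ with
\begin{equation}\label{eq:d}
\sigma\le d\le2\sigma .
\end{equation}

\subsection{The algorithm}\label{sec:algo}

A \emph{screening rule} with known constant $\Lambda\ge1$ receives a set $A$ of scenarios, an integer $k\ge1$ and an effort $N\ge\kappa^2n\lambda$. It makes at most $170N$ evaluations on new paths and returns $u\in\R^A$. Let $I$ index the $k\wedge|A|$ largest entries of $u$, ties being broken by index. We require that
\begin{equation}\label{eq:screen}
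\max_{x\in A}\E\big[(\mu^x-u^x)_+^2\big]\le\eps^2,\qquad
\E\sum_{x\in I}(u^x-\mu^x)_+^2\le k\eps^2,\qquad\mbox{where }\eps^2:=\frac{\Lambda\,\Sc_1(A,d)^2}N .
\end{equation}
Two such rules are constructed in Sections \ref{sec:net} and \ref{sec:ad}.

Let $h:=\max(0,\lfloor\log_2(m/100)\rfloor)$, $m_\ell:=2^{-\ell}m$ and $k_\ell:=\lceil16m_\ell\rceil$. Fix efforts $N_0,\dots,N_h\ge\kappa^2n\lambda$. Fix also a set $O$ of at most $m$ scenarios, which will be priced directly, and call $T$ its complement.

Let $\Pi_0:=\{1,\dots,n\}$, and obtain $\Pi_{\ell+1}$ by keeping each element of $\Pi_\ell$ independently with probability $1/2$. At each level $\ell\le h$, we compute $(z^x_\ell)_{x\in\Pi_\ell}$ on new paths.
\begin{itemize}
\item Apply the screening rule to $A_\ell:=T\cap\Pi_\ell$, $k_\ell$ and $N_\ell$. This gives $u_\ell$, $I_\ell$ and $\eps_\ell$. Set $z^x_\ell:=u^x_\ell$ on $I_\ell$ and $z_\ell^x:=-\infty$ on $A_\ell\setminus I_\ell$.
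\item For $x\in O\cap\Pi_\ell$, let $z^x_\ell$ be the mean of $\lceil N_\ell d_{x0}/b_\ell\rceil$ samples of $P^x$, where $b_\ell:=\sum_{y\in O\cap\Pi_\ell}d_{y0}$.
\end{itemize}
Level $\ell$ costs at most $172N_\ell$. Recall that
$$
\ES_k(\mu)=\min_t\{t+\Psi(t)/k\},\qquad\Psi(t):=\sum_{x=1}^n(\mu^x-t)_+,
$$
the minimum being attained at the $k$-th largest mean. We estimate $\Psi$ by
$$
\hat\Psi(t):=\sum_{x\in\Pi_0}(z^x_0-t)_++\sum_{\ell=1}^h2^\ell\sum_{x\in\Pi_\ell}\big[(z^x_\ell-t)_+-(z^x_{\ell-1}-t)_+\big].
$$
Let $\tau$ be the $\lceil2m_h\rceil$-th largest entry of $u_h$, or $-\infty$ if there is none. With $\gamma:=100\sqrt{k_h}\,\eps_h$, the output is
$$
\ESh_k:=\inf_{t\ge\tau+\gamma}\{t+\hat\Psi(t)/k\}.
$$

\subsection{A general error bound}

\begin{proposition}\label{prop:gen}
Let $b:=b_0/m$. With probability at least $3/4$, for all integers $k\in[m/2,m]$,
$$
|\ESh_k-\ES_k(\mu)|\le C\sum_{\ell=0}^h\frac1{\sqrt{N_\ell}}\Big(b+\sqrt{\frac\Lambda{m_\ell}}\;\E\,\Sc_1(A_\ell,d)\Big).
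$$
\end{proposition}

The important feature is the factor $m_\ell^{-1/2}$. The errors made at one level may be biased and strongly correlated. They average out all the same, because the next halving attaches independent signs to them.

We shall use the following standard chaining bound. Let $\mathcal U$ be a subset of the centered ball of radius $a$ of a Euclidean space. Suppose that $C\eta^{-10}$ balls of radius $\eta a$ cover $\mathcal U$, for each $\eta\in(0,1]$. If $\xi$ is a random linear form with $\|\xi(v)\|_{12}\le|v|$ for all $v$, then
\begin{equation}\label{eq:chain}
\Big\|\sup_{v\in\mathcal U}|\xi(v)|\Big\|_{12}\le Ca\sum_{j\ge0}2^{-j}\,2^{10j/12}\le Ca .
\end{equation}
Indeed, one links each point of a $2^{-j}a$-net to a nearest point of the previous net, and bounds the maximum of twelfth powers by their sum.

\begin{proof}[Proof of Proposition \ref{prop:gen}]
\emph{1. A good event.} Let $t^*$ be the $m$-th largest mean. Let $J$ index the $4m\wedge|T|$ largest means in $T$. Let $\underline t$ be the $4m$-th largest mean in $T$, or $-\infty$ if $|T|<4m$. Set $\Omega_\ell:=\{|J\cap\Pi_\ell|\le8m_\ell\}$ and
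$$
\zeta_\ell^2:=\sum_{x\in J\cap\Pi_\ell}(\mu^x-u_\ell^x)_+^2+\sum_{x\in I_\ell}(u^x_\ell-\mu^x)_+^2 .
$$
By \eqref{eq:screen}, $\E[\zeta_\ell^2|\Pi_\ell]\le2k_\ell\eps_\ell^2$ on $\Omega_\ell$. Let $\Omega$ be the event on which
\begin{itemize}
\item all the $\Omega_\ell$ hold, and $\zeta_h\le\gamma$;
\item fewer than $2m_h$ elements of $\Pi_h$ have a mean above $t^*$;
\item $|J\cap\Pi_h|\ge2m_h$, in the case $|T|\ge4m$.
\end{itemize}
The counting conditions hold surely if $h=0$. Otherwise $m_h\ge100$, and by Chebyshev's inequality they fail with probability at most $\sum_\ell(4m_\ell)^{-1}+2/m_h\le0.025$. Markov's inequality for $\zeta_h^2$ then gives $\Pb[\Omega]\ge0.97$.

On $\Omega$, if $\tau$ is finite, one of the $\lceil2m_h\rceil$ largest entries of $u_h$ has a mean at most $t^*$. Hence $\tau\le t^*+\zeta_h$. If $\underline t$ is finite, the entries of $u_h$ in $J$ are at least $\underline t-\zeta_h$, so that $\tau\ge\underline t-\zeta_h$. Therefore $\underline t\le\tau+\gamma\le t^*+2\gamma$. Since $\Psi$ is non-increasing, we get on $\Omega$, for $m/2\le k\le m$,
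\begin{equation}\label{eq:red}
|\ESh_k-\ES_k(\mu)|\le2\gamma+\frac2m\sup_{t\ge\underline t}|\hat\Psi(t)-\Psi(t)| .
\end{equation}

\emph{2. Errors at one level.} For $x\in\Pi_\ell$, put $e^x_\ell(t):=(z^x_\ell-t)_+-(\mu^x-t)_+$ and $\bar e^x_\ell:=\sup_{t\ge\underline t}|e^x_\ell(t)|$. We work on $\Omega_\ell$. For $x\in I_\ell$,
$$
(\bar e^x_\ell)^2\le(u^x_\ell-\mu^x)_+^2+(\mu^x-u^x_\ell)_+^2\1_{\{x\in J\}} .
$$
If $x\in A_\ell\setminus I_\ell$, then $|I_\ell|=k_\ell$ and $I_\ell\setminus J$ has at least $k_\ell/2$ elements. One of them, say $y$, satisfies $(u^y_\ell-\mu^y)_+^2\le2\zeta_\ell^2/k_\ell$. We have $\bar e^x_\ell=0$ unless $x\in J$. Since $\mu^y\le\underline t$ and $u^x_\ell\le u^y_\ell$,
$$
\bar e^x_\ell=(\mu^x-\underline t)_+\le(\mu^x-u^x_\ell)_++(u^y_\ell-\mu^y)_+ .
$$
It follows that $\sum_{x\in A_\ell}(\bar e^x_\ell)^2\le4\zeta_\ell^2$. For the directly priced scenarios, $\E[\sum_{x\in O\cap\Pi_\ell}(\bar e^x_\ell)^2|\Pi_\ell]\le b_\ell^2/N_\ell$, and $\E b_\ell=m_\ell b$. Writing $|\cdot|$ for the Euclidean norm, we obtain
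\begin{equation}\label{eq:env}
\E\big[|\bar e_\ell|\1_{\Omega_\ell}\big]\le C\sqrt{m_\ell}\;\E\eps_\ell+m_\ell b/\sqrt{N_\ell}.
\end{equation}

\emph{3. Summation.} Let $s^x_\ell:=1-2\cdot\1_{\{x\in\Pi_{\ell+1}\}}$. Rearranging the definition of $\hat\Psi$ gives
$$
\frac{\hat\Psi(t)-\Psi(t)}m=\sum_{\ell<h}\frac1{m_\ell}\sum_{x\in\Pi_\ell}s^x_\ell e^x_\ell(t)+\frac1{m_h}\sum_{x\in\Pi_h}e^x_h(t).
$$
Given $(\Pi_\ell,z_\ell)$, the $s^x_\ell$ are independent uniform signs. Each $e^x_\ell$ has a constant sign and a non-increasing absolute value. Hence $|e_\ell(t)-e_\ell(t')|^2\le|e_\ell(t)|^2-|e_\ell(t')|^2$ for $t\le t'$, and $\{e_\ell(t):t\ge\underline t\}$ is covered by $1+\eta^{-2}$ balls of radius $\eta|\bar e_\ell|$. By Khintchine's inequality and \eqref{eq:chain},
$$
\E\Big[\1_{\Omega_\ell}\sup_{t\ge\underline t}\Big|\sum_{x\in\Pi_\ell}s^x_\ell e^x_\ell(t)\Big|\Big]\le C\,\E\big[|\bar e_\ell|\1_{\Omega_\ell}\big].
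$$
For the last sum, recall that $1\le m_h<200$. On $\Omega_h$, at most $2k_h\le C$ elements of $A_h$ have $\bar e^x_h\neq0$, so they contribute at most $C|\bar e_h|$. By the Cauchy--Schwarz inequality, the expected contribution of $O$ is at most
$$
N_h^{-1/2}\,\E\big[|O\cap\Pi_h|^{1/2}b_h\big]\le N_h^{-1/2}(1+m_h)^{1/2}m_hb .
$$
Finally, $\gamma\le C\eps_h/\sqrt{m_h}$. Together with \eqref{eq:env}, this bounds the expectation on $\Omega$ of the right-hand side of \eqref{eq:red} by a constant times the announced sum. Markov's inequality concludes the proof.
\end{proof}

\subsection{Effort allocation by electrical networks}\label{sec:net}

Put conductances $c_e\ge0$ on the pairs $e=(i,k)$, $0\le i<k\le n$. Let $\Hc$ be the space of functions on $\{0,\dots,n\}$ that vanish at $0$, and set
$$
\nabla_ev:=v(i)-v(k),\qquad\Ec(u,v):=\sum_ec_e\nabla_eu\nabla_ev,\qquad\|v\|^2:=\Ec(v,v).
$$
For a connected network, the Green function $G_x=G(x,\cdot)\in\Hc$ is defined by $\Ec(G_x,v)=v(x)$. It is symmetric, and $0\le G(x,y)\le G(x,x)$. The best constant $R$ in $\max_xv(x)^2\le R\|v\|^2$ is $\max_xG(x,x)$. The next lemma identifies $\Sc_m$ with the value of a design problem, of the kind considered in \cite{GBS}.

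\begin{lemma}\label{lem:dual}
For any array $d$, there are conductances with $\sum_ec_ed_e^2=1$ and $\ES_m(|v|)\le\Sc_m(d)\|v\|$ on $\Hc$. There is also $X\in\Xc(d)$ with $X\ge0$ and $\ES_m(X)=\Sc_m(d)$ a.s.
\end{lemma}

\begin{proof}
The set $\mathcal K:=\{v\in\Hc:\ES_m(|v|)=1\}$ is compact. By the minimax theorem,
$$
\beta:=\max_{\sum c_ed_e^2=1}\;\min_{v\in\mathcal K}\sum_ec_e(\nabla_ev)^2=\min_\pi\max_e\int\frac{(\nabla_ev)^2}{d_e^2}\,\pi(dv),
$$
where $\pi$ ranges over probabilities on $\mathcal K$. Clearly $\beta>0$. For an optimal $c$ and any $X\in\Xc(d)$, we have $\beta\,\E[\ES_m(|X|)^2]\le\E[\Ec(X,X)]\le1$. If $v$ has an optimal law $\pi$, then $X:=|v|/\sqrt\beta$ belongs to $\Xc(d)$ and $\ES_m(X)=\beta^{-1/2}$. Hence $\Sc_m(d)=\beta^{-1/2}$.
\end{proof}

We now construct a screening rule for given $A\neq\emptyset$ and $N$. Apply Lemma \ref{lem:dual} on $A\cup\{0\}$ with $m=1$, and call the conductances $c^*$. By \cite{BSS}, there are conductances $\tilde c$ on at most $9n$ pairs whose energy lies between that of $c^*$ and four times that of $c^*$. Applying this comparison to $v=P-\mu$ and taking expectations gives $\sum\tilde c_e\sigma_e^2\le4\sum c^*_e\sigma_e^2$. By \eqref{eq:d}, $\sum\tilde c_ed_e^2\le16$. On the support of $\tilde c$, whose elements we call edges, set
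$$
M_e:=\lceil N\tilde c_ed_e^2\rceil\vee\lceil\kappa^2\lambda\rceil,\qquad c_e:=M_e/d_e^2 .
$$
For the network $c$ we then have
\begin{equation}\label{eq:MR}
M:=\sum_eM_e\le34N,\qquad R:=\max_{x\in A}G(x,x)\le\Sc_1(A,d)^2/N .
\end{equation}

For $j\ge0$ and each edge $e$, let $Y_{j,e}$ be the mean of $\nabla_eP$ over $4^jM_e$ paths. Different pairs $(j,e)$ use different paths. Set $Y_j(v):=\sum_ec_e\nabla_ev\,Y_{j,e}$. Then $2^j(Y_j(v)-\Ec(v,\mu))$ is a sum of independent centered variables. Its variance is at most $\|v\|^2$, and each term satisfies Bernstein's condition with constant
$$
\frac{\kappa\sigma_ec_e|\nabla_ev|}{2^jM_e}\le\frac{\kappa\sqrt{c_e}\,|\nabla_ev|}{\sqrt{M_e}}\le\frac{\|v\|}{\sqrt\lambda}.
$$
Bernstein's inequality \cite[Theorem 2.10]{BLM} therefore yields
\begin{equation}\label{eq:mom}
\|Y_j(v)-\Ec(v,\mu)\|_p\le C\,2^{-j}\sqrt p\;\|v\|,\qquad2\le p\le12\lambda .
\end{equation}

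\begin{proposition}\label{prop:one}
The vector $u^x:=Y_0(G_x)$, $x\in A$, defines a screening rule with one launch and $\Lambda=C\lambda$.
\end{proposition}

\begin{proof}
The cost is at most $2M$. By \eqref{eq:mom} with $p=2\lambda$, $\|\max_x|u^x-\mu^x|\|_2\le Cn^{1/p}\sqrt{pR}\le C\sqrt{\lambda R}$. This implies \eqref{eq:screen}, by \eqref{eq:MR}.
\end{proof}

\subsection{The thinning inequality}

It remains to bound the terms $\E\,\Sc_1(A_\ell,d)$ of Proposition \ref{prop:gen} in terms of $\Sc_m$.

\begin{proposition}\label{prop:thin}
Let $B\ge\Sc_m(\sigma)$, and let $T$ be a set of scenarios such that $\sigma_{x0}\le B$ for all $x\in T$. There are numbers $(r_x)_{x\in T}$ such that
$$
\sum_{x\in T}r_x^2\le CB^2m\log(2m)\qquad\mbox{and}\qquad\Sc_1(A,\sigma)\le3B+\Big(\sum_{x\in A}r_x^2\Big)^{1/2}\quad\mbox{for all }A\subset T .
$$
In particular, if a random set $A\subset T$ contains each point with probability $p\ge1/m$, then
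$$
\E\,\Sc_1(A,\sigma)\le CB\sqrt{pm\log(2m)} .
$$
\end{proposition}

For $p=1/m$, this compares the maximum over a random sublist with the Expected Shortfall of the whole list. The proof runs a random walk on the optimal network. We show that the walk spreads over about $m$ scenarios in $\log_2m$ steps, by the truncation method for Sobolev and Nash inequalities \cite{BCLS}. We then show that it does not travel far, by the argument behind Ball's notion of Markov type \cite{Ball}. The walk is given by the following classical facts.

\begin{lemma}\label{lem:res}
Consider a connected network, a non-empty set $W$ of scenarios and $t>0$. Let $\Gamma:=(G(x,z))_{x,z\in W}$ and $Q_t:=\Gamma(\Gamma+t)^{-1}$.
\begin{enumerate}
\item[(i)] $Q_t$ is symmetric, with non-negative entries and row sums at most $1$. For $x\in W$, the function $F^t_x:=\sum_{z\in W}Q_t(x,z)G_z$ satisfies $F^t_x\le G_x$.
\item[(ii)] For $f\in\R^W$, $Q_tf$ is the restriction to $W$ of some $u\in\Hc$ such that $t\,\Ec(u,v)=\sum_W(f-u)v$ for all $v\in\Hc$.
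\item[(iii)] $v|_W^\top\,\Gamma^{-1}v|_W\le\|v\|^2$ for all $v\in\Hc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Join each point of $W$ to $0$ by an additional conductance $1/t$, and let $g_x\ge0$ be the new Green function. Then $Q(x,z):=g_x(z)/t$ is the part of the unit current from $x$ that leaves through the new edge at $z$, so $\sum_zQ(x,z)\le1$. The equation $\Ec(g_x,v)+t^{-1}\sum_Wg_xv=v(x)$ means that $g_x=G_x-\sum_zQ(x,z)G_z$. On $W$ this reads $tQ=\Gamma-Q\Gamma$, so $Q=Q_t$. This proves (i), and (ii) holds with $u=t^{-1}\sum_xf(x)g_x$. The left-hand side of (iii) is the energy of the orthogonal projection of $v$ on the span of $(G_x)_{x\in W}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:thin}]
We use the network given by Lemma \ref{lem:dual} for the array $\sigma$.

\emph{1. An inequality on small sets.} For a set $I$ of scenarios, let $G_I:=\sum_{x\in I}G_x$ and $g(I):=\|G_I\|^2=\sum_{x,y\in I}G(x,y)$. If $|I|\le m$, then $g(I)\le m\ES_m(G_I)\le mB\sqrt{g(I)}$, that is $g(I)\le m^2B^2$. Set $\theta:=2mB^2$. Let $I_0$ be maximal for inclusion among the sets with $|I|\le m$ and $g(I)\ge\theta|I|$, the empty set being allowed. Then $|I_0|\le m/2$. Let $W$ be the complement of $I_0$ in $\{1,\dots,n\}$.

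Since $g$ is superadditive on disjoint sets, maximality gives $g(I)\le\theta|I|$ for all $I\subset W$ with $|I|\le m/2$. If $v\ge a>0$ on such a set, then $a|I|\le\Ec(v,G_I)$, whence $a^2|I|\le\theta\|v\|^2$. Now let $v\in\Hc$ be non-negative, and positive on at most $m/2$ points of $W$. The slices $v_j:=(v-2^{j-1})_+\wedge2^{j-1}$, $j\in\mathbb Z$, satisfy $\sum_j\|v_j\|^2\le\|v\|^2$, and $v_j=2^{j-1}$ on $\{v\ge2^j\}$. Therefore
\begin{equation}\label{eq:FK}
\sum_Wv^2\le\sum_j4^{j+1}\,|W\cap\{v\ge2^j\}|\le16\theta\|v\|^2 .
\end{equation}

\emph{2. The walk spreads.} Let $t:=16\theta$, and let $Q:=Q_t$ be associated with $W$. Take $f\ge0$ with $\sum_Wf\le1$, let $u$ be as in Lemma \ref{lem:res}(ii), and put $v:=(u-2/m)_+$. As $u\ge0$ on $W$ and $\sum_Wu\le1$, inequality \eqref{eq:FK} applies to $v$. Since $\|v\|^2\le\Ec(u,v)$,
$$
\sum_Wv^2\le t\,\Ec(u,v)=\sum_W(f-2/m)v-\sum_Wv^2 .
$$
So the Euclidean norm of $(Qf-2/m)_+$ is at most half that of $(f-2/m)_+$. We iterate this $j:=\lceil\log_2m\rceil$ times from a unit mass. It follows that all entries of $H:=Q^j$ are at most $3/m$.

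\emph{3. The walk stays close.} For $x\in W$, set $H(x,0):=1-\sum_{y\in W}H(x,y)$. For $x\in I_0$, let $H(x,\cdot)$ be the unit mass at $0$. Define $r_x^2:=\sum_yH(x,y)\sigma_{xy}^2$. We have ${\rm Id}-Q^j\preceq j({\rm Id}-Q)\preceq jt\,\Gamma^{-1}$. By symmetry of $Q^j$ and Lemma \ref{lem:res}(iii), for $v\in\Hc$,
$$
\sum_{x\in W}\sum_yH(x,y)(v(x)-v(y))^2\le2\,v|_W^\top({\rm Id}-Q^j)\,v|_W\le2jt\|v\|^2 .
$$
Taking $v=P-\mu$ and then expectations gives $\sum_Wr_x^2\le2jt=64jmB^2$. The points of $I_0\cap T$ add at most $mB^2$ to the sum.

\emph{4. Conclusion.} Let $(X_x)_{x\in A\cup\{0\}}$ satisfy $X_0=0$ and $\|X_x-X_y\|_2\le\sigma_{xy}$. The map $P^x-\mu^x\mapsto X_x$ is $1$-Lipschitz between subsets of Hilbert spaces. By Kirszbraun's extension theorem, $X$ extends to an element of $\Xc(\sigma)$. Set $\bar X_x:=\sum_yH(x,y)X_y$. Step 2 gives $|\bar X_x|\le3\ES_m(|X|)$, and $\|X_x-\bar X_x\|_2\le r_x$ by convexity. We conclude by taking $L^2$ norms in
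$$
\max_{x\in A}|X_x|\le3\,\ES_m(|X|)+\Big(\sum_{x\in A}(X_x-\bar X_x)^2\Big)^{1/2}.\qedhere
$$
\end{proof}

\subsection{Proof of the upper bounds}\label{sec:proofs}

The first launch is a pilot run that evaluates all scenarios on $C\kappa^2\log(n/\delta)$ paths. By \eqref{eq:K}, it costs at most $K/2$. For each pair $e$, the variable $\frac12(\nabla_eP_1-\nabla_eP_2)^2$ has mean $\sigma_e^2$ and second moment at most $8\kappa^2\sigma_e^4$. A median of block means thus gives $\hat\sigma_e^2\in[\sigma_e^2/2,3\sigma_e^2/2]$ for all $e$, with probability at least $1-\delta/2$. On this event, $d_e:=\sqrt2\,\hat\sigma_e$ satisfies \eqref{eq:d}, and we argue conditionally on such a pilot run. On the complement, the algorithm returns $0$ if it is undefined or about to exceed its budget.

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $O$ consist of the $m$ scenarios with the largest $d_{x0}$. The deterministic vector $(\sigma_{x0})_x$ belongs to $\Xc(\sigma)$, so $b\le B:=2\Sc_m(\sigma)$. For $x\in T$ we have $\sigma_{x0}\le d_{x0}\le b\le B$. Proposition \ref{prop:thin} gives
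$$
\E\,\Sc_1(A_\ell,d)\le2\,\E\,\Sc_1(A_\ell,\sigma)\le CB\sqrt{m_\ell\log(2m)} .
$$
Take all efforts equal to $N$. As $h+1\le C\log(2m)$, Proposition \ref{prop:gen} shows that, with probability at least $3/4$,
\begin{equation}\label{eq:run}
|\ESh_k-\ES_k(\mu)|\le C\log^{3/2}(2m)\,\Sc_m(\sigma)\sqrt{\Lambda/N},\qquad m/2\le k\le m .
\end{equation}
We make $q:=\lceil8\log(2/\delta)\rceil$ independent runs with $N:=K/(344\,q(h+1))$ and return the median of the values $\ESh_m$. By Hoeffding's inequality, it violates \eqref{eq:run} with probability at most $e^{-q/8}\le\delta/2$.

With the rule of Proposition \ref{prop:one}, $\Lambda=C\lambda$. The sets $\Pi_\ell$ can be drawn in advance, so all evaluations after the pilot fit in one launch. This proves the second assertion. The first follows by using instead the rule of Proposition \ref{prop:ad} below, for which $\Lambda=C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
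Let $\Mc:=\{2^j\wedge n:j\ge0\}$, so that $|\Mc|\le3\lambda$. For each $m\in\Mc$, make $q:=\lceil8\log(2n/\delta)\rceil$ runs as above, with the rule of Proposition \ref{prop:one} and $N:=K/(344\,q|\Mc|(h+1))$. Note that $N\ge cK/(\lambda^3\log(1/\delta))\ge\kappa^2n\lambda$. Each $k\le n$ lies in $[m/2,m]$ for some $m\in\Mc$, and then $\Sc_m\le\Sc_k\le2\Sc_m$. Let $\widetilde\ES_k$ be the median of the corresponding estimates. By \eqref{eq:run} and a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:allk}
|\widetilde\ES_k-\ES_k(\mu)|\le C\lambda^{7/2}\,\Sc_k(\sigma)\sqrt{\log(1/\delta)/K}\quad\mbox{for all }k\le n .
\end{equation}

A law-invariant $\rho$ can be written as $\rho=\sup_{w\in\mathcal W}\sum_kw_k\ES_k$ for a set $\mathcal W$ of probability vectors. This is Kusuoka's representation \cite{Kus}. Here it follows by sorting each $p\in\mathcal Q$ in decreasing order and setting $w_k=k(p_k-p_{k+1})$, with $p_{n+1}=0$. Define $\hat\rho:=\sup_{w\in\mathcal W}\sum_kw_k\widetilde\ES_k$.

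For $m\in\Mc$, let $X^{(m)}\in\Xc(\sigma)$ be the vector of Lemma \ref{lem:dual}, all of them being defined on one probability space. Then $X_i:=(|\Mc|^{-1}\sum_m(X_i^{(m)})^2)^{1/2}$ defines an element of $\Xc(\sigma)$. Almost surely, $\ES_k(X)\ge\Sc_k(\sigma)/(2|\Mc|^{1/2})$ for all $k$. Hence $\sum_kw_k\Sc_k(\sigma)\le2|\Mc|^{1/2}\Sc_\rho(\sigma)$ for every $w\in\mathcal W$, and the result follows from \eqref{eq:allk}.
\end{proof}

\section{Adaptive screening}\label{sec:ad}

The factor $\lambda$ in Proposition \ref{prop:one} comes from a union bound. For independent scenarios it can be removed by median elimination \cite{EMM} or by greedy sampling \cite{LFH}. In a network, a low scenario cannot simply be dropped, because the estimates of high scenarios may pass through it. We use a greedy rule that refines the network around the current leaders.

\subsection{The rule}

We keep the network and the variables $Y_j$ of Section \ref{sec:net}. Set $D_j:=Y_{j-1}-Y_j$ for $j\ge1$, and $M_y:=\sum_{e\ni y}M_e$ for $y\in A$. To \emph{refine} $y$ at depth $j$ is to simulate $Y_{j-1,e}$ and $Y_{j,e}$ for all edges $e\ni y$, unless they are already known. This costs at most $3\cdot4^jM_y$.

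At any moment, let $y_j(x)$ maximize $G(x,\cdot)$ over the points not yet refined at depth $j$, ties being broken by index. The point $0$ is never refined. The current estimate is
\begin{equation}\label{eq:u}
u^x:=Y_0(G_x)-\sum_{j\ge1}D_j\big((G_x-G(x,y_j(x)))_+\big).
\end{equation}
The argument of $D_j$ vanishes at all points that are not refined at depth $j$. So $u^x$ involves only simulated data.

The rule first simulates all the $Y_{0,e}$. It then runs a fictitious clock and keeps an account for each pair $(j,y)$. Let $I$ index the $k\wedge|A|$ largest entries of the current $u$. For each $x\in I$ and $j\ge1$, the account of $(j,y_j(x))$ is credited at rate $2^{-j}/|I|$. When the account of $(j,y)$, $y\neq0$, reaches $4^jM_y$, the point $y$ is refined at depth $j$, and $u$ and $I$ are updated. The clock stops at an independent time that is uniform on $[0,M]$, and the current $u$ is returned.

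Depth $j$ receives a total credit of at most $2^{-j}M$. There are thus finitely many refinements, and the total cost is at most $2M+3M\le170N$.

\subsection{Error bound}

\begin{proposition}\label{prop:ad}
This is a screening rule with $\Lambda=C$.
\end{proposition}

The proof relies on an entropy bound that is uniform over all networks. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:ent}
In a connected network, let $R:=\max_xG(x,x)$ and $U_{x,y}:=G_x\wedge G(x,y)$. Then $\|U_{x,y}\|\le\sqrt R$. For $\eta\in(0,1]$, each of the families $(U_{x,y})_y$, with $x$ fixed, and $(U_{x,y})_x$, with $y$ fixed, is covered by $C\eta^{-10}$ balls of radius $\eta\sqrt R$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:ad}]
We regard all the $Y_{j,e}$ as drawn in advance. By \eqref{eq:mom}, $Y_j(G_x)\to\mu^x$ a.s. Hence \eqref{eq:u} gives, at all times,
$$
u^x-\mu^x=\sum_{j\ge1}D_j(U_{x,y_j(x)}).
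$$
Set $\alpha_j(x):=\max_y|D_j(U_{x,y})|$ and $\beta_j(y):=\max_x|D_j(U_{x,y})|$. By \eqref{eq:mom}, \eqref{eq:chain} and Lemma \ref{lem:ent}, both have $L^{12}$ norm at most $C2^{-j}\sqrt R$. For fixed $x$, we have $|u^x-\mu^x|\le\sum_j\alpha_j(x)$. With \eqref{eq:MR}, this proves the first part of \eqref{eq:screen}.

Let $\hat x$ be uniform in the final set $I$. Given all the $Y_{j,e}$, let $\nu_j$ be the law of $y_j(\hat x)$ at the stopping time. If the clock ran until time $M$, the account of $(j,y)$ would receive exactly $2^{-j}M\nu_j(y)$. For $y\ne0$ it never receives more than $4^jM_y$, so $\nu_j(y)\le8^jM_y/M$. Since $\beta_j(0)=0$ and $\sum_yM_y\le2M$,
$$
\E\big[\beta_j(y_j(\hat x))^{12}\big]\le\sum_{y\in A}\frac{8^jM_y}M\,\E\big[\beta_j(y)^{12}\big]\le2\cdot8^j\big(C2^{-j}\sqrt R\big)^{12}.
$$
Therefore $\|u^{\hat x}-\mu^{\hat x}\|_2\le C\sqrt R\sum_j2^{-3j/4}$, which proves the second part.
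\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Explicit rates}

The numerical tests of \cite{BRV} are built on scenarios with a common variance $\bar\sigma^2$ and a common correlation $\varrho\in[0,1)$. In this case,
$$
\Sc_m(\sigma)^2\asymp\bar\sigma^2\big(1+(1-\varrho)\,n/m\big).
$$
The upper bound follows from $\ES_m(|X|)\le|X_1|+(m^{-1}\sum_i(X_i-X_1)^2)^{1/2}$. For the lower bound, take $X_i=\bar\sigma$, and then $X=\bar\sigma\sqrt{(1-\varrho)n/m}\;\1_I$ with $I$ a uniform set of size $m$.

For regular books the logarithmic gap in \eqref{eq:intro} disappears. Case (a) below describes payoffs whose noise is Lipschitz in $D$ risk factors. Case (b) has the regularity of digital options on one factor.

\begin{corollary}\label{cor:ex}
Let $1\le m\le n$ and let \eqref{eq:K} hold. Then $\eps^*_{\ES_m}(d,K,\delta)\asymp\phi(n/m)\sqrt{\log(1/\delta)/K}$ in each of the following cases.
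\begin{enumerate}
\item[(a)] The points $s^1,\dots,s^n$ form a regular cubic grid of $[0,1]^D$, $D\ge3$, with $d_{ik}=|s^i-s^k|$ and $d_{i0}=1$. Here $\phi(a)=(1+a)^{1/2-1/D}$, and the implied constants depend on $D$.
\item[(b)] $d_{ik}=\sqrt{|i-k|/n}$ for $0\le i,k\le n$. Here $\phi(a)=\log(2+a)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Constants may depend on $D$, and we put $D=2$ in case (b). Any set $A$ has a $2^{-j}$-net of at most $|A|\wedge C2^{jD}$ points. Chaining in $L^2$ gives
$$
\Sc_1(A,d)\le C\sum_{j\ge0}2^{-j}\big(|A|\wedge2^{jD}\big)^{1/2}\le C\phi(|A|).
$$
Follow the proof of Theorem \ref{thm:up} with the adaptive rule, but take $O=\emptyset$ and $N_\ell=cK/(q(h-\ell+1)^2)$. The pilot array is at most $2d$, the function $\phi$ is concave and $\E|A_{h-j}|\le200\cdot2^jn/m$. The bound of Proposition \ref{prop:gen} is thus at most
$$
C\sqrt{q/K}\sum_{j\ge0}(j+1)2^{-j/2}\phi(200\cdot2^jn/m)\le C\sqrt{q/K}\;\phi(n/m).
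$$

For the converse, we use Theorem \ref{thm:low}. In case (a), choose $r=C(m/n)^{1/D}$ so that every ball of radius $r$ centered in the cube contains $m$ grid points. With $U$ uniform in the cube, $X_i:=c\,r^{-D/2}(2r-|s^i-U|)_+$ defines an element of $\Xc(d)$, and $\ES_m(X)\ge c\,r^{1-D/2}$.

In case (b), the vector $X_i=\sqrt{i/n}$ shows that $\Sc_m(d)\ge1/2$. Suppose then that $L:=\lfloor n/(2m)\rfloor\ge2$. Menshov's example \cite{KS} provides orthonormal variables $\xi_1,\dots,\xi_L$ with $\|\max_j|\xi_1+\dots+\xi_j|\|_2\ge c\sqrt L\log L$. Let $\chi_l$ rise linearly from $0$ to $1$ on $[(2l-2)m,(2l-1)m]$ and be constant on either side. Then $X_i:=\sqrt{m/n}\sum_l\chi_l(i)\xi_l$ defines an element of $\Xc(d)$. Each partial sum appears in at least $m$ coordinates, so $\Sc_m(d)\ge c\log L$.
\end{proof}

\subsection{The role of law invariance}

Theorem \ref{thm:low} holds for all coherent risk measures. Theorem \ref{thm:all} does not extend to them, whatever the number of launches.

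\begin{proposition}
Let $n$ be even and large, $d_{i0}=1$ and $d_{ik}=\sqrt2$ for distinct $i,k\ge1$. There is a coherent risk measure $\rho$ such that $\Sc_\rho(d)\le2$ and $\eps^*_\rho(d,K,1/8)\ge c\sqrt{n/K}$ for all $K\ge n$.
\end{proposition}

\begin{proof}
Let $L:=n/2$ and label the scenarios $(j,\pm)$, $j\le L$. By the Gilbert--Varshamov bound \cite{MS}, there is a linear code $\mathcal C\subset\{-1,1\}^L$ with $|\mathcal C|\le2^{L/2}$ and dual distance above $L/10$. Any $\lfloor L/10\rfloor$ coordinates of a uniform codeword are then independent and uniform. Set $\rho(x):=\max_{s\in\mathcal C}L^{-1}\sum_jx_{(j,s_j)}$. As $\rho(|x|)\le\frac2n\sum_i|x_i|$, we have $\Sc_\rho(d)\le2$.

Let $N:=\lceil40K/L\rceil$ and $a:=1/(80\sqrt N)$. Given $s\in\{-1,1\}^L$, let the payoffs be independent with $P^{(j,\pm)}\sim\mathcal N(\pm as_j,1)$. If $s\in\mathcal C$, then $\rho(\mu)=a$. If $s$ is uniform on the cube, Hoeffding's inequality gives $\rho(\mu)\le0.9a$ with probability at least $1-2^{L/2}e^{-0.405L}=1-o(1)$.

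Consider the first $N$ samples of both scenarios of pair $j$. Their laws under $s_j=1$ and $s_j=-1$ are within $2a\sqrt N=1/40$ in total variation. They can therefore be generated by reading $s_j$ only on an independent event of probability $1/40$. The algorithm asks for further samples of at most $K/N\le L/40$ pairs. With probability $1-o(1)$, its whole run is thus simulated by reading at most $L/10$ signs. Its outputs under the two laws of $s$ are then $o(1)$ apart in total variation, and it cannot have error $a/25$ at confidence $7/8$.
\end{proof}

\section{Conclusion}

Under Assumption \ref{ass} and the budget condition \eqref{eq:K}, the single number $\Sc_m$ gives the minimax error of Expected Shortfall with common random numbers, up to a factor $\log^2(2m)$. It does so for every tail size and every array of bounds on the pairwise standard deviations. Up to powers of $\log n$, two launches suffice, and the same formula covers all law-invariant coherent risk measures.

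We do not claim that the powers of the logarithms are optimal. The lower bound is a worst case over the means and over the covariances compatible with the array, so particular books may be easier. The adaptive rule may use many launches. Finally, the constants have not been optimized and we report no numerical tests, so the practical gain at regulatory sizes remains to be measured.

\appendix
\section{Proof of Lemma \ref{lem:ent}}\label{app}

By scaling, we assume that $R=1$, so that $\max_z|v(z)|\le\|v\|$. For $0\le r\le r'$, the function $v:=G_x\wedge r'-G_x\wedge r$ is a non-decreasing $1$-Lipschitz function of $G_x$. Hence
\begin{equation}\label{eq:inc}
\|G_x\wedge r'-G_x\wedge r\|^2\le\Ec(v,G_x)=v(x)\le r'-r .
\end{equation}
This gives the bound on the norms, and the covering bound for fixed $x$.

Now fix $y$. Group the points $x$ according to $r:=\eta^2\lfloor G(x,y)/\eta^2\rfloor$. There are at most $2\eta^{-2}$ groups, and $\|U_{x,y}-G_x\wedge r\|\le\eta$ by \eqref{eq:inc}. It is therefore enough to prove the following claim.

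\medskip
\emph{Let $r>0$, $u_x:=G_x\wedge r$ and $W\subset\{x:G(x,y)\ge r\}$. If $\|u_x-u_z\|>\eta$ for all distinct $x,z\in W$, then $L:=|W|\le44^4\eta^{-8}$.}
\medskip

We use the notation of Lemma \ref{lem:res} and set $\ell_t(x):=1-\sum_zQ_t(x,z)$. Sums over $x$ and $z$ run over $W$.

\emph{1. Three estimates.} The function $v_0:=G_y\wedge r$ equals $r$ on $W$, and $\|v_0\|^2\le r$. By Lemma \ref{lem:res}(iii), $\1^\top\Gamma^{-1}\1\le1/r$. Since ${\rm Id}-Q_t\preceq t\Gamma^{-1}$ and $Q_t\preceq\Gamma/t$,
\begin{equation}\label{eq:a1}
r\sum_x\ell_t(x)\le t,\qquad\tr\,Q_t\le L/t .
\end{equation}
The Gram matrix of $(F^s_x)_x$ is $Q_s\Gamma Q_s$. As all these matrices commute, for $s,t>0$,
\begin{equation}\label{eq:a2}
\sum_{x,z}Q_t(x,z)\|F^s_x-F^s_z\|^2\le2\,\tr\big[({\rm Id}-Q_t)Q_s\Gamma Q_s\big]\le2t\,\tr\,Q_s^2\le2tL/s .
\end{equation}

\emph{2. A lower bound on $G(x,z)$.} Lemma \ref{lem:res}(i), used twice, gives $\Ec(F^s_x,F^s_z)\le\Ec(F^s_x,G_z)\le G(x,z)$. Moreover $\Ec(F^s_x,v_0)=r(1-\ell_s(x))$, and
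$$
\Ec(F^s_x,F^s_z)+\tfrac14\|F^s_x-F^s_z\|^2=\tfrac14\|F^s_x+F^s_z\|^2\ge\Ec(F^s_x+F^s_z,v_0)-\|v_0\|^2 .
$$
It follows that
$$
(r-G(x,z))_+\le r\ell_s(x)+r\ell_s(z)+\tfrac14\|F^s_x-F^s_z\|^2 .
$$
Since $u_x(x)=r$, we have
$$
a(x):=\Ec(u_x,G_x-F^t_x)=r\ell_t(x)+\sum_zQ_t(x,z)(r-G(x,z))_+\ge0 .
$$
By \eqref{eq:a1} and \eqref{eq:a2},
\begin{equation}\label{eq:a3}
\sum_xa(x)\le t+2s+tL/(2s).
\end{equation}

\emph{3. An upper bound on distances.} The function $u_x$ is superharmonic away from $0$, as a minimum of two such functions. Its current into $0$ is at most that of $G_x$, which is $1$. So $\Ec(u_x,\cdot)$ is integration against a non-negative measure of mass at most $1$. Since $F^t_z\le G_z$ and $F^t_x\le G_x$, we have pointwise
$$
u_x-u_z\le(G_x-G_z)_+\le G_x-F^t_x+\|F^t_x-F^t_z\| .
$$
Hence $\Ec(u_x,u_x-u_z)\le a(x)+\|F^t_x-F^t_z\|$. Adding the symmetric inequality gives
\begin{equation}\label{eq:a4}
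\|u_x-u_z\|^2\le a(x)+a(z)+2\|F^t_x-F^t_z\| .
\end{equation}

\emph{4. Averaging.} We may assume that $L\ge32\eta^{-2}$. Since $\|u_x\|^2\le r$, separation forces $r>\eta^2/4$. By \eqref{eq:a1},
$$
\sum_{x\ne z}Q_2(x,z)\ge L-2/r-L/2\ge L/4 .
$$
Multiply \eqref{eq:a4} by $Q_2(x,z)$ and sum. Using \eqref{eq:a3}, the Cauchy--Schwarz inequality and \eqref{eq:a2}, we get
$$
\frac{\eta^2}4\le\frac{2t+4s}L+\frac ts+\frac4{\sqrt t}.
$$
With $t=L^{1/2}$ and $s=L^{3/4}$, the right-hand side is at most $11L^{-1/4}$. This proves the claim. \qed

\begin{thebibliography}{99}\small
\bibitem{ADEH} P. Artzner, F. Delbaen, J.-M. Eber and D. Heath. Coherent measures of risk. \emph{Math. Finance} 9, 1999.
\bibitem{BCLS} D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste. Sobolev inequalities in disguise. \emph{Indiana Univ. Math. J.} 44, 1995.
\bibitem{Ball} K. Ball. Markov chains, Riesz transforms and Lipschitz maps. \emph{Geom. Funct. Anal.} 2, 1992.
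\bibitem{Basel} Basel Committee on Banking Supervision. \emph{Minimum capital requirements for market risk}, 2019.
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{BRV} B. Bouchard, A. Reghai and B. Virrion. Computation of Expected Shortfall by fast detection of worst scenarios. arXiv:2005.12593, 2020.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BDM} M. Broadie, Y. Du and C. Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Sci.} 57, 2011.
\bibitem{CFL} S. Cr\'epey, N. Frikha and A. Louzi. A multilevel stochastic approximation algorithm for value-at-risk and expected shortfall estimation. \emph{Finance Stoch.} 29, 2025.
\bibitem{DGM} D. Di Castro, C. Gentile and S. Mannor. Bandits with an edge. arXiv:1109.2296, 2011.
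\bibitem{EMM} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{GBS} A. Ghosh, S. Boyd and A. Saberi. Minimizing effective resistance of a graph. \emph{SIAM Review} 50, 2008.
\bibitem{GHA} M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7, 2019.
\bibitem{GJ} M. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. \emph{Management Sci.} 56, 2010.
\bibitem{Hei} S. Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Springer, 2001.
\bibitem{IW} P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. \emph{STOC}, 2005.
\bibitem{KS} B. Kashin and A. Saakyan. \emph{Orthogonal Series}. American Mathematical Society, 1989.
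\bibitem{Kus} S. Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.} 3, 2001.
\bibitem{LNS} H. Lan, B. Nelson and J. Staum. A confidence interval procedure for expected shortfall risk measurement via two-level simulation. \emph{Oper. Res.} 58, 2010.
\bibitem{LFH} Z. Li, W. Fan and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. \emph{Management Sci.} 71, 2025.
\bibitem{LS} M. Liu and J. Staum. Stochastic kriging for efficient nested simulation of expected shortfall. \emph{J. Risk} 12, 2010.
\bibitem{MS} F. J. MacWilliams and N. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{RL} J. Risk and M. Ludkovski. Sequential design and spatial modeling for portfolio tail risk measurement. \emph{SIAM J. Financial Math.} 9, 2018.
\bibitem{SBV} E. M. Saad, G. Blanchard and N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.
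\bibitem{Tal} M. Talagrand. Sample boundedness of stochastic processes under increment conditions. \emph{Ann. Probab.} 18, 1990.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WBHJT} Y. Wang, T. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743, 2022.
\end{thebibliography}

\end{document}
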